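\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\title{On equivalence between general linear-chain conditional random fields and hidden Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear-chain conditional random field (CRF) in which each label interacts only with its neighbours and its own observation is known to be the posterior distribution of a hidden Markov chain (HMC). In a general linear-chain CRF, however, every potential may depend on the whole observed sequence. In this paper we determine which of these CRFs are posterior distributions of HMCs with a bounded number of states. They are exactly those whose potentials are products of bounded-size nonnegative matrices along windows which are placed by a finite automaton and have bounded overlap. The windows may be arbitrarily long. An HMC with $r$ states gives overlap at most $6r-4$, which is optimal up to a constant factor, and no bound depends on the length of the sequence or on the vocabulary. We then show that the equivalence holds for all values of the feature weights exactly when the matrices can be replaced by numbers. For Boolean features we obtain a criterion that can be read directly from the potentials.
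\end{abstract}

\section{Introduction}

Let $X_{1:N}=(X_1,\dots,X_N)$ be a sequence of hidden labels and $Y_{1:N}=(Y_1,\dots,Y_N)$ a sequence of observations, with $N\ge2$. Labels belong to a set $\Omega$ of $k\ge 2$ elements, and observations to a finite set $\Lambda$. We write $x$ and $y$ for realizations of the two sequences. A linear-chain conditional random field (CRF), in the generality in which it was introduced in \cite{lafferty}, is a conditional distribution
\begin{align}
p(x|y)=\frac1{\kappa(y)}\prod_{n=1}^{N-1}\varphi_n(x_n,x_{n+1};y),
\label{crf}
\end{align}
where the potentials $\varphi_n$ are arbitrary positive functions of two labels and of the \emph{whole} sequence $y$. We call the CRF \emph{basic} if the product has the form $\exp[\sum_nV_n(x_n,x_{n+1})+\sum_nU_n(x_n,y_n)]$.

The posterior distribution of a hidden Markov chain (HMC) with positive parameters is a basic CRF \cite{sutton}. Azeraf, Monfrini and Pieczynski \cite{amp21,amp23} proved the converse: every basic CRF is the posterior distribution of an explicit, possibly non-homogeneous, HMC. Smith and Johnson \cite{smith} had obtained an equivalence of the same kind for weighted grammars and chain models with tied local weights. It is also known that finite-state information can be absorbed by enlarging the state space; see for instance \cite{papay22,papay24} for regular constraints and patterns on the labels. All these results are sufficient conditions. They do not say how far the equivalence extends within (\ref{crf}), and the comparison of richer CRFs with pairwise and triplet Markov chains is left as a perspective in \cite{amp21}.

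To state the question we need to allow more hidden states than labels. An \emph{HMC with $r$ states} is a distribution
\begin{align}
q(s_{1:N},y)=q_1(s_1)\,q_1(y_1|s_1)\prod_{n=2}^Nq_n(s_n|s_{n-1})\,q_n(y_n|s_n),
\label{hmc}
\end{align}
in which each $s_n$ takes at most $r$ values, together with maps $x_n=\ell_n(s_n)$ giving the labels. It is \emph{equivalent} to $p$ if $q(y)>0$ and $q(x|y)=p(x|y)$ for all $x,y$. The two models then have the same Bayesian classifiers, for every loss function. Let $h(p)$ be the least $r$ for which an equivalent HMC exists. This number is finite, since a state may store all of $(x,y)$, so the question is when it stays bounded as $N$ grows. The result of \cite{amp21} says that $h(p)=k$ for basic CRFs. What makes the general question difficult is that $q(y)$ is free, and one must account for every possible choice of it.

We give a necessary and sufficient condition, with no assumption on the potentials other than positivity. Proposition 1 shows that $h$ is bounded on a family of CRFs if and only if each of them is a product of boundedly many \emph{tracks} of bounded size. A track selects disjoint windows of $y$ by a finite-state rule, and scores one pair of adjacent labels in each window by a matrix product. Basic CRFs are products of two tracks with windows of length two. Proposition 2 characterizes the CRFs for which the equivalence survives a change of weights, and Proposition 3 deals with Boolean features. To the best of our knowledge, these characterizations are new.

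The proofs use several earlier ideas. Bell and Smertnig \cite{bell} introduced the linear hull of a weighted automaton, a finite union of subspaces whose components serve as the states of a finite automaton. They combined it with unit equations to prove that rational P\'olya series are unambiguous. Lemmas 2, 4 and 5 follow this approach, although here we deal with quotients of matrix products whose factors vary with the site, and we need uniform bounds. The finite partitions in Lemma 3 and Proposition 3 are quantitative relatives of the theorem of Restivo and Reutenauer \cite{restivo} that two complementary supports of rational series are regular. The stabilization argument in Lemma 3 is of the kind used for linear versions of Kneser's theorem \cite{mirandola}. None of these results is assumed below.

\section{General linear-chain CRF and HMC}

\subsection{Matrix representations and local odds}

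A \emph{representation of width $r$} of $p$ is a family of nonnegative matrices $M_n(i,a)$, $i\in\Omega$, $a\in\Lambda$, of size $r_{n-1}\times r_n$, with $r_0=r_N=1$ and $r_n\le r$, such that
\begin{align}
A(x,y):=M_1(x_1,y_1)\cdots M_N(x_N,y_N)=c(y)\,p(x|y)
\label{rep}
\end{align}
for some positive function $c$. The second assertion of the following lemma is the backward normalization of \cite{amp21}, in matrix form.

\subsubsection*{Lemma 1}

Every CRF $p$ has a representation of width $h(p)$. If $p$ has a representation of width $r$, then $h(p)\le kr^2$.

\subsubsection*{Proof}

Given (\ref{hmc}), take $M_n(i,a)_{ss'}=q_n(s'|s)\,q_n(a|s')\,1(\ell_n(s')=i)$. For $n=1$ use $q_1(s')$ in place of the transition, and for $n=N$ sum over $s'$. Then $A(x,y)=q(x,y)$.

Given (\ref{rep}), let $\gamma_N=1$, $\gamma_{n-1}=\sum_{i,a}M_n(i,a)\gamma_n$, and $\psi_n(s,i,s')=\sum_aM_n(i,a)_{ss'}$. The states at site $n$ are the triples $(s,i,s')$ with $\psi_n(s,i,s')\gamma_n(s')>0$, and such a triple has label $i$. From a state whose last coordinate is $s$, or from the start when $n=1$, the chain moves to $(s,i,s')$ with probability $\psi_n(s,i,s')\gamma_n(s')/\gamma_{n-1}(s)$. It then emits $a$ with probability $M_n(i,a)_{ss'}/\psi_n(s,i,s')$. The product of these probabilities telescopes, and summing over the states gives $q(x,y)=A(x,y)/\gamma_0$. \hfill$\square$

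\medskip

Fix a reference label $o\in\Omega$, and write $\mathbf o$ for a sequence of $o$'s of any length. Let $x^{n,i,j}$ be the sequence with labels $i,j$ at sites $n,n+1$ and $o$ elsewhere. The \emph{local odds} of $p$ are
\[
b_n^{ij}(y)=\frac{p(x^{n,i,j}|y)}{p(\mathbf o|y)},\qquad b_n=(b_n^{ij})_{i,j\in\Omega},\qquad 1\le n<N.
\]
They satisfy two classical identities (compare \cite{besag}). First, suppose that $x_m=o$ for all $m\ge n-1$, and let $x'$ be obtained from $x$ by writing $i,j$ at sites $n,n+1$. Then (\ref{crf}) gives
\begin{align}
p(x'|y)=b_n^{ij}(y)\,p(x|y).
\label{mult}
\end{align}
Second, suppose that site $n$ carries $i$ and all later sites carry $o$. Writing $j$ at site $n+1$ multiplies $p$ by a factor which does not involve the labels before $n$, and which is therefore $b_n^{ij}/b_n^{io}$. Hence, for all $x$,
\begin{align}
\frac{p(x|y)}{p(\mathbf o|y)}=b_1^{x_1x_2}(y)\prod_{n=2}^{N-1}\frac{b_n^{x_nx_{n+1}}(y)}{b_n^{x_no}(y)}.
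\label{brook}
\end{align}

We will often use the fact that a real vector space contained in a finite union of subspaces is contained in one of them. We also need the following counting lemma.

\subsubsection*{Lemma 2}

Let $W\subset\mathbb R^m$ be the intersection of any family of sets, each of which is a union of at most $L\ge1$ linear subspaces. Then $W$ is a union of at most $L^m$ linear subspaces.

\subsubsection*{Proof}

We show by induction on $\dim E$ that, for every subspace $E$, the set $W\cap E$ is a union of at most $L^{\dim E}$ subspaces. This is clear if $E\subset W$ or $\dim E=0$. Otherwise, some member $\bigcup_lE_l$ of the family does not contain $E$. Then $W\cap E=\bigcup_lW\cap(E\cap E_l)$, and each $E\cap E_l$ has smaller dimension than $E$. \hfill$\square$

\medskip

Whenever we apply Lemma 2, we fix one such decomposition and call its members the \emph{components} of $W$.

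\subsection{Scanners and tracks}

A \emph{scanner} is a directed graph whose vertices are arranged in levels $0,\dots,N$. Each edge goes from some level $t-1$ to level $t$ and reads a letter of $\Lambda$. We require every $y\in\Lambda^N$ to be read along exactly one path $e_1(y),\dots,e_N(y)$ from level $0$ to level $N$. Vertices and edges lying on no such path are discarded. The \emph{size} of the scanner is the largest number of vertices in a level. Thus a scanner is an unambiguous finite automaton whose transitions may depend on the site. Like a bimachine \cite{schutz}, it can carry finite information about both the past and the future.

Three properties follow from the definition. If the paths of $y$ and $y'$ meet at level $t$, then the path of $y_{1:t}y'_{t+1:N}$ follows the first up to level $t$ and the second afterwards. Two scanners run in parallel form a scanner. Finally, adding a finite memory, updated deterministically along the edges from a fixed initial value, gives a scanner again.

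A \emph{track of dimension $d$} on a scanner consists of the following data.
\begin{enumerate}[label=(\alph*)]
\item Some edges are marked as \emph{opening}, some other edges as \emph{closing}, and some vertices as \emph{anchors}. Along the path of every $y$, the marks must form a succession, possibly empty, of triples (opening edge, anchor, closing edge).
\item Every edge $e$ carries nonnegative $d\times d$ matrices $G_e^{ij}$, for $i,j\in\Omega$.
\end{enumerate}
A triple with opening edge $e_s(y)$, anchor at level $n$ and closing edge $e_t(y)$ defines the \emph{window} $\{s,\dots,t\}$, which contains $n$ and $n+1$. The \emph{factor} of this window is the matrix entry
\begin{align}
\Big(G_{e_s(y)}^{x_nx_{n+1}}\,G_{e_{s+1}(y)}^{x_nx_{n+1}}\cdots G_{e_t(y)}^{x_nx_{n+1}}\Big)_{11}.
\label{factor}
\end{align}
We say that $p$ has \emph{type $(K,T,d)$} if there are a scanner of size at most $K$ and $T$ tracks of dimension $d$ on it such that all factors are positive and, for every $y$, $p(\cdot|y)$ is proportional to the product of the factors of all windows of all tracks.

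The windows of one track are disjoint, so each site lies in at most $T$ windows. Their positions may depend on $y$, and their lengths are not restricted. A basic CRF has type $(1,2,1)$: one track has the windows $\{n,n+1\}$ with $n$ odd, and the other those with $n$ even.

\subsection{Equivalence between products of tracks and HMCs}

In Lemmas 3 and 4, $p$ is a CRF with a representation of width $r$, and
\[
D=3(r-1).
\]
For $x\in\Omega^t$, a prefix $u\in\Lambda^t$ and a suffix $v\in\Lambda^{N-t}$, let
\[
\alpha(x,u)=M_1(x_1,u_1)\cdots M_t(x_t,u_t),\qquad
\beta(v)=M_{t+1}(o,v_1)\cdots M_N(o,v_{N-t}).
\]
The next lemma says that, once a bounded amount of information about the future is given, at most $D$ past odds remain undetermined.

\subsubsection*{Lemma 3}

For each level $t$ there is a partition of $\Lambda^{N-t}$ into at most $2^r$ classes such that:
\begin{enumerate}[label=(\roman*)]
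\item if $R$ is a class of level $t\ge1$ and $a\in\Lambda$, then $aR$ is contained in a class of level $t-1$;
\item for each $u\in\Lambda^t$, and for all but at most $D$ indices $n<t$, each function $v\mapsto b_n^{ij}(uv)$ is constant on every class and takes at most $r$ values.
\end{enumerate}

\subsubsection*{Proof}

Call $B\subset\Lambda^{N-t}$ \emph{split} if there are linear forms $\lambda,\lambda'$ such that $B=\{v:\lambda\beta(v)=0\}$ and its complement is $\{v:\lambda'\beta(v)=0\}$. Put two suffixes in the same class if no split set separates them. Since $\beta(av)=M_t(o,a)\beta(v)$, the set $\{v:av\in B\}$ is split whenever $B$ is. This gives (i).

For each split set, $\ker\lambda\cup\ker\lambda'$ contains all the vectors $\beta(v)$. By Lemma 2, the intersection of these unions has at most $2^r$ components. For each split set, a given component lies in $\ker\lambda$ or in $\ker\lambda'$. Hence suffixes whose vectors lie in the same component are in the same class, and there are at most $2^r$ classes.

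Now fix $u$. For $-1\le m\le t$, let $E_m$ be the span of the functions $v\mapsto A(x,uv)$, where $x$ ranges over the sequences equal to $o$ at all sites after $m$. These functions are linear forms in $\beta(v)$. Thus
\[
E_{-1}=E_0\subset E_1\subset\dots\subset E_t,\qquad \dim E_0=1,\qquad\dim E_t\le r.
\]
At most $r-1$ of the inclusions are strict, so $E_{n-2}=E_{n+1}$ for all but at most $3(r-1)$ indices $1\le n<t$.

Take such an $n$, and let $f(v)=b_n^{ij}(uv)$. By (\ref{mult}), $fE_{n-2}\subset E_{n+1}=E_{n-2}$. Hence $E_{n-2}$ is stable under multiplication by any polynomial in $f$. If $B$ is a level set of $f$, its indicator $1_B$ is such a polynomial, by interpolation. Therefore $1_B(v)A(\mathbf o,uv)$ and $(1-1_B(v))A(\mathbf o,uv)$ belong to $E_{n-2}$. As $A>0$, the set $B$ is split, so $f$ is constant on classes. The functions $1_B(v)A(\mathbf o,uv)$ attached to the different level sets are linearly independent, so there are at most $r$ of them. \hfill$\square$

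\medskip

Whether a given index is undetermined is a matter of exact cancellations between real numbers, and a finite automaton need not be able to decide it. The next lemma shows that an automaton can nevertheless maintain a list of at most $D$ indices containing all the undetermined ones.

\subsubsection*{Lemma 4}

There is a scanner of size at most $K_1=(3r)^{3k^2r^3}$, and for each $y$ there are increasing lists $L_0,\dots,L_N$ of at most $D$ indices, with $L_0=L_1=L_N=\emptyset$, such that:
\begin{enumerate}[label=(\roman*)]
\item the vertex of level $t$ on the path of $y$ determines the class of $y_{t+1:N}$ and the length of $L_t$;
\item for $t\ge2$, $L_t$ is obtained from $L_{t-1}$ by appending $t-1$ and then deleting some entries, whose positions in the list are determined by $e_t(y)$;
\item if $n$ is deleted at step $t$, then $b_n(y_{1:t}v)=b_n(y)$ for every $v$ in the class of $y_{t+1:N}$.
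\end{enumerate}

\subsubsection*{Proof}

\emph{Linearization.} For $u\in\Lambda^t$ and $1\le n<t$, set
\[
\xi(u)=\big(\alpha(o\cdots o\,j,u)\otimes\alpha(\mathbf o,u)\big)_{j\in\Omega},\qquad
\omega_n(u)=\big(\alpha(x^{n,i,j}_{1:t},u)\otimes\alpha(\mathbf o,u)\big)_{i,j\in\Omega},
\]
with $\xi(\emptyset)=(1,\dots,1)$. Writing $Q_j=M_{t+1}(j,a)\otimes M_{t+1}(o,a)$, we have
\begin{align}
\xi^j(ua)=\xi^o(u)Q_j,\qquad
\omega_n^{ij}(ua)=\omega_n^{ij}(u)Q_o\quad(n<t),\qquad
\omega_t^{ij}(ua)=\xi^i(u)Q_j\quad(t\ge1).
\label{update}
\end{align}
For a class $R$ of level $t$, let $Z_R$ be the subspace of all families $\omega=(\omega^{ij})$ such that
\[
\omega^{ij}\big(\beta(v)\otimes\beta(v')-\beta(v')\otimes\beta(v)\big)=0\qquad\text{for all } i,j\in\Omega\text{ and }v,v'\in R.
\]
Since $b_n^{ij}(uv)$ is the quotient of $\alpha(x^{n,i,j}_{1:t},u)\beta(v)$ by $\alpha(\mathbf o,u)\beta(v)$,
\begin{align}
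\omega_n(u)\in Z_R\iff v\mapsto b_n(uv)\text{ is constant on }R.
\label{dead}
\end{align}

\emph{Admissible configurations.} A \emph{configuration} of length $l$ and level $t$ is a tuple $(\xi,\omega_{(1)},\dots,\omega_{(l)})$ of arbitrary real vectors of the above sizes. We call $\omega_{(1)},\dots,\omega_{(l)}$ its entries. Reading a letter acts linearly on configurations by the formulas (\ref{update}): it updates $\xi$ and all the entries, and it appends a new entry if $t\ge1$.

Let $R$ be a class of level $t$. Call a configuration \emph{$R$-admissible} if the following holds for every word $w$, possibly empty, and every class $R'$ of level $t+|w|$ with $wR'\subset R$: after reading $w$, at most $D$ entries lie outside $Z_{R'}$. Deleting entries preserves admissibility. If $aR'\subset R$, reading $a$ takes $R$-admissible configurations to $R'$-admissible ones. By Lemma 3 and (\ref{dead}), the initial configuration $(\xi(\emptyset))$ is admissible for every class of level $0$.

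The condition attached to $(w,R')$ says that, among any $D+1$ entries, at least one lies in $Z_{R'}$. Hence the set $W(R,l)$ of $R$-admissible configurations of length $l$ is an intersection of unions of $D+1$ subspaces. By Lemma 2, for $l\le D$ it has at most $(D+1)^{k^2r^2(D+1)}$ components.

\emph{The scanner.} The vertices of level $t\ge1$ are the triples $(R,l,C)$, where $R$ is a class, $l\le D$, and $C$ is a component of $W(R,l)$. At level $0$ we take, for each class $R$, a single vertex $(R,0,C)$ with $C$ containing the initial configuration. Each level has at most $2^r(D+1)^{1+k^2r^2(D+1)}\le K_1$ vertices.

For every vertex $(R,l,C)$, letter $a$, and class $R'$ with $aR'\subset R$, we define one edge reading $a$. Let $\widetilde C$ be the image of $C$ after reading $a$. It is a subspace of $R'$-admissible configurations. Delete every position whose entry lies in $Z_{R'}$ for \emph{all} configurations in $\widetilde C$. If these configurations have length $D+1$, then admissibility with $w$ empty shows that $\widetilde C$ is covered by the $D+1$ subspaces on which a given entry lies in $Z_{R'}$. It is then contained in one of them, so at least one position is deleted. In all cases we obtain a subspace of $W(R',l')$ for some $l'\le D$. Choose a component $C'$ containing it, and let the edge end at $(R',l',C')$.

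Each $y$ is read along exactly one path: its classes are forced from right to left by Lemma 3(i), and the other coordinates are then forced from left to right. Define the lists $L_t$ by performing the deletions prescribed by the edges. Then (i) and (ii) hold. By induction, the configuration $(\xi(y_{1:t}),(\omega_n(y_{1:t}))_{n\in L_t})$ belongs to the component reached at level $t$, so (iii) follows from (\ref{dead}). At level $N$ there is only one suffix, so $Z_R$ is the whole space and $L_N=\emptyset$. \hfill$\square$

\medskip

We now come to the main result.

\subsubsection*{Proposition 1}

Let $p$ be a linear-chain CRF (\ref{crf}) with arbitrary positive potentials.
\begin{enumerate}[label=(\roman*)]
\item If $p$ has type $(K,T,d)$, then it is equivalent to an HMC with $kK^2(1+k^2d)^{2T}$ states.
\item If $p$ is equivalent to an HMC with $r$ states, or more generally has a representation of width $r$, then it has type $(K,T,d)$ with
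\[
K=(6r)^{8k^2r^3},\qquad T=6r-4,\qquad d=r^k.
\]
\end{enumerate}
Consequently, for any family of CRFs with $k$ labels, of any lengths and on any finite observation sets, $h$ is bounded if and only if the members of the family have a common type.

\subsubsection*{Proof}

(i) Give each track a register with $1+k^2d$ values: ``idle'', or a triple $(i,j,s)$ with $i,j\in\Omega$ and $1\le s\le d$. Along an edge $e$, the register can make the following moves:
\begin{itemize}
\item if $e$ is opening, from idle to $(i,j,s')$, with weight $(G_e^{ij})_{1s'}$;
\item if $e$ is closing, from $(i,j,s)$ to idle, with weight $(G_e^{ij})_{s1}$;
\item otherwise, from idle to idle with weight $1$, or from $(i,j,s)$ to $(i,j,s')$ with weight $(G_e^{ij})_{ss'}$.
\end{itemize}
At site $t$, the weight of a move involving $(i,j)$ is multiplied by $1(x_t=i)$ if $e$ ends at an anchor of the track, and by $1(x_t=j)$ if $e$ starts at one.

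Index the rows and columns of $M_t(x_t,y_t)$ by a vertex and the values of the $T$ registers. An entry is the product of the $T$ weights along the edge reading $y_t$ between the two vertices, and is zero if there is no such edge. At levels $0$ and $N$, set all registers to idle and sum over the vertices. Only the path of $y$ contributes to $A(x,y)$. In a window anchored at level $n$, only $(i,j)=(x_n,x_{n+1})$ contributes, and the sum over the last coordinate of the register is (\ref{factor}). We thus have a representation of width $K(1+k^2d)^T$, and Lemma 1 applies.

\medskip

(ii) \emph{Step 1: the windows.} Apply Lemma 4 to $p$. Apply it also to the mirror image of $p$, which is represented by the transposed matrices in reverse order. Run the two scanners in parallel, with the edges of the second one reversed.

In the first scanner, the index $n$ is appended at site $n+1$ and deleted at some site $t_n\ge n+1$. In the second, read from right to left, it is appended at site $n$ and deleted at some site $s_n\le n$. Let $L'_t\subset\{t+1,\dots,N-1\}$ be the list of the second scanner at level $t$. Its vertex at that level determines a class of prefixes containing $y_{1:t}$, and the mirror form of Lemma 4(iii) is
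\begin{align}
b_n(u\,y_{s_n:N})=b_n(y)\qquad\text{for every $u$ in the class of }y_{1:s_n-1}.
\label{mirror}
\end{align}
Let $I_n=\{s_n,\dots,t_n\}$. In increasing order, the indices $n$ with $t\in I_n$ are the members of $L_{t-1}$, then $t-1$ and $t$ (when they lie in $\{1,\dots,N-1\}$), then the members of $L'_t$. There are at most $2D+2=T$ of them. The edge $e_t(y)$ determines which positions in this ordered list correspond to windows beginning at $t$, and which to windows ending at $t$.

\emph{Step 2: the tracks.} Going from left to right, give each window, when it begins, the least colour in $\{1,\dots,T\}$ not already given to a window containing the current site. Windows beginning at the same site are treated in increasing order of index. To do this it suffices to store, at level $t$, the ordered list of colours of the windows containing both $t$ and $t+1$. For $0<t<N$, these are the windows indexed by $L_t$, $t$ and $L'_t$. With this memory the scanner has size at most $K_1^2(T+1)^T\le K$.

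Windows of the same colour are disjoint. For each colour, an edge now determines whether it begins, continues or ends a window of that colour, or lies outside all of them. The vertex of level $n$ determines the colour of $I_n$, which is stored in position $|L_n|+1$. We make it an anchor for that colour. This defines the marks of $T$ tracks.

\emph{Step 3: the odds can be computed inside the windows.} For each vertex $g$, fix a word $u_g$ read on a path from level $0$ to $g$, and a word $v_g$ read on a path from $g$ to level $N$. Let $I_n=\{s,\dots,t\}$ be a window of $y$, and let $g,g'$ be the vertices of levels $s-1$ and $t$ on the path of $y$. We claim that
\begin{align}
b_n(y)=b_n(\hat y),\qquad\text{where }\hat y=u_g\,y_{s:t}\,v_{g'}.
\label{local}
\end{align}
Indeed, the path of $y'=u_gy_{s:N}$ agrees with that of $y$ from $g$ onwards. In particular $u_g$ is in the class of $y_{1:s-1}$, so $b_n(y')=b_n(y)$ by (\ref{mirror}). By Lemma 4(i) and (ii), $t_n$ depends only on the path from level $n$ onwards, so $n$ is also deleted at step $t$ for $y'$. As $v_{g'}$ is in the class of $y_{t+1:N}$, Lemma 4(iii) applied to $y'$ gives $b_n(\hat y)=b_n(y')$. This proves (\ref{local}).

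\emph{Step 4: the matrices.} Fix a track, and an edge $e$ lying in one of its windows, which reads $a$ at site $m$. Let $H_e(i,j)$ be $M_m(i,a)$ if $e$ ends at an anchor of the track, $M_m(j,a)$ if it starts at one, and $M_m(o,a)$ otherwise. If $e$ is opening and starts at $g$, multiply this matrix on the left by $\alpha(\mathbf o,u_g)$. If $e$ is closing and ends at $g'$, multiply it on the right by $\beta(v_{g'})$. Pad the result with zeros to size $r\times r$. For a window $I_n=\{s,\dots,t\}$ of the track,
\begin{align}
w_n(i,j):=\big(H_{e_s(y)}(i,j)\cdots H_{e_t(y)}(i,j)\big)_{11}=A(x^{n,i,j},\hat y)>0.
\label{wn}
\end{align}
By (\ref{local}), $b_n^{ij}(y)=w_n(i,j)/w_n(o,o)$. Insert this into (\ref{brook}), and multiply by the quantity $w_1(o,o)^k\prod_{n\ge2}\prod_{i\in\Omega}w_n(i,o)$, which does not depend on $x$. We obtain
\begin{align}
p(x|y)\propto w_1(x_1,x_2)\,w_1(o,o)^{k-1}\prod_{n=2}^{N-1}\Big[w_n(x_n,x_{n+1})\prod_{i\ne x_n}w_n(i,o)\Big].
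\label{final}
\end{align}
Now set
\[
G_e^{ij}=H_e(i,j)\otimes\bigotimes_{i'\ne i}H_e(i',o),
\]
except that $H_e(i',o)$ is replaced by $H_e(o,o)$ when $e$ ends at an anchor of level $1$ of the track. On edges outside the windows of the track, let $G_e^{ij}$ be the identity. These matrices have size $r^k$, and their factors (\ref{factor}) are exactly the $N-1$ terms of (\ref{final}). \hfill$\square$

\medskip

The number of tracks in (ii) has the best possible order of growth if $K$ is to be independent of $\Lambda$. Take $\Omega=\{0,1\}$, $\Lambda=\{1,\dots,L\}$, and
\[
p(x|y)\propto y_N^{\,x_1+\dots+x_{N-1}}.
\]
Normalizing the right-hand side over $(x,y)$ gives an HMC whose state is the current label together with the running sum in the exponent. It has at most $r=2N$ states. Suppose that $p$ has type $(K,T,d)$ with $K<L$. Then two words differing only in their last letter have paths which meet at level $N-1$, and which therefore differ only in their last edge. The odds of each of $x_1,\dots,x_{N-1}$ differ for these two words. Only the windows containing $N$ can account for this, and they involve at most $2T$ labels. Hence $T\ge(N-1)/2=(r-2)/4$.

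\subsection{Equivalence for all values of the weights}

In practice one fixes the features of a CRF and learns their weights, so it is natural to ask when the equivalence holds whatever the weights are. For real $\theta$, let $p^{(\theta)}$ be the CRF with potentials $\varphi_n^\theta$. Then $p^{(\theta)}(x|y)\propto e^{\theta F(x,y)}$, where
\[
F(x,y)=\log\frac{p(x|y)}{p(\mathbf o|y)}.
\]
In the next lemma, $(x,y)$ is regarded as a word over the alphabet $\Omega\times\Lambda$.

\subsubsection*{Lemma 5}

Suppose that $h(p^{(\theta)})\le r$ for infinitely many real $\theta$. Then there is a scanner over $\Omega\times\Lambda$, of size at most a number $K_2$ depending only on $r$, with real weights on its edges, such that the weights along the path of $(x,y)$ sum to $F(x,y)$.

\subsubsection*{Proof}

Call $\theta$ \emph{good} if $h(p^{(\theta)})\le r$. For good $\theta$, take a representation of $p^{(\theta)}$ of width $r$. For a prefix $u=(x_{1:t},y_{1:t})$, let $\eta(u)=(\alpha(x_{1:t},y_{1:t}),\alpha(\mathbf o,y_{1:t}))$. This vector has at most $2r$ coordinates, and reading a letter acts on it linearly. Since $e^{\theta F(x,y)}=A(x,y)/A(\mathbf o,y)$, for each suffix $v$ there are column vectors $\sigma(v),\tau(v)$ such that, for all $u$,
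\[
e^{\theta F(uv)}=\frac{\eta(u)\sigma(v)}{\eta(u)\tau(v)},\qquad\eta(u)\tau(v)>0.
\]
Choose an integer $m$, depending only on $r$, with $2^m>(m+1)^{2r}$.

\emph{Step 1: additive relations.} Fix a level $t$ and suffixes $v_1,\dots,v_m$. For $J\subset\{1,\dots,m\}$, let $F_J(u)=\sum_{j\in J}F(uv_j)$. For good $\theta$,
\begin{align}
e^{\theta F_J(u)}\prod_{j=1}^m\eta(u)\tau(v_j)=P_J(\eta(u)),
\label{poly}
\end{align}
where $P_J$ is a homogeneous polynomial of degree $m$. Such polynomials form a space of dimension at most $(m+1)^{2r}<2^m$. So the $2^m$ columns of the matrix $(e^{\theta F_J(u)})_{u,J}$ are linearly dependent for every good $\theta$.

The minors of this matrix are exponential sums, that is, finite sums $\sum_lc_le^{\lambda_l\theta}$ with real $c_l,\lambda_l$. A nonzero exponential sum has finitely many real zeros, by Rolle's theorem. Hence all minors of order $2^m$, if there are any, vanish identically. Exponential sums form an integral domain, so there are exponential sums $c_J$, not all zero, with
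\[
\sum_Jc_J(\theta)\,e^{\theta F_J(u)}=0\qquad\text{for all }u\text{ and all }\theta.
\]
For $c_J\neq0$, let $\delta_J$ be its largest exponent. The largest of the numbers $\delta_J+F_J(u)$ must be attained at least twice. Thus every prefix $u$ satisfies one of the fewer than $4^m$ equations
\begin{align}
\delta_J+F_J(u)=\delta_{J'}+F_{J'}(u),\qquad J\ne J'.
\label{relation}
\end{align}

\emph{Step 2: finitely many classes.} From now on fix one good $\theta\ne0$, and let $\zeta(u)=\eta(u)^{\otimes m}$. Let $W_t$ be the intersection of all unions of at most $4^m$ subspaces which contain every $\zeta(u)$ with $|u|=t$. By Lemma 2, $W_t$ has at most $4^{m(2r)^m}$ components. For a component $C$, let $\mathcal U_C=\{u:\zeta(u)\in C\}$. We keep only the components with $\mathcal U_C\neq\emptyset$.

By (\ref{poly}), equation (\ref{relation}) is equivalent to $e^{\theta\delta_J}P_J(\eta(u))=e^{\theta\delta_{J'}}P_{J'}(\eta(u))$, which is a linear equation in $\zeta(u)$. The union of the corresponding subspaces contains $W_t$, so each component is contained in one of them. Therefore, for any $v_1,\dots,v_m$, a single equation (\ref{relation}) holds on the whole of $\mathcal U_C$.

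Consider the functions $u\mapsto F(uv)$ on $\mathcal U_C$, modulo constant functions. We have shown that no $m$ of them have all their subset sums distinct. We now use the standard argument for dissociated sets. Take a maximal family of these functions with distinct subset sums; it has fewer than $m$ members. Adding any other of the functions creates two equal subset sums, exactly one of which involves the new function. That function is thus a combination of the family with coefficients in $\{-1,0,1\}$. It follows that the relation
\[
v\approx_Cv'\iff u\mapsto F(uv)-F(uv')\text{ is constant on }\mathcal U_C
\]
has at most $3^m$ classes.

\emph{Step 3: the scanner.} Reading a letter $a$ acts linearly on $\zeta$. It maps $W_{t-1}$ into $W_t$, because the preimage of a union of at most $4^m$ subspaces is again such a union. For each component $C$ of $W_{t-1}$, choose a component $C\cdot a$ of $W_t$ containing its image. Then $\mathcal U_Ca\subset\mathcal U_{C\cdot a}$, so $v\approx_{C\cdot a}v'$ implies $av\approx_Cav'$.

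The vertices are the pairs $(C,B)$, where $B$ is a class of $\approx_C$. At level $0$ we use a single component containing $\zeta(\emptyset)$. There is an edge reading $a$ from $(C,B)$ to $(C\cdot a,B')$ whenever $aB'\subset B$. For a given word, the components are forced from left to right, and then the classes from right to left. So this is a scanner, of size at most $K_2=3^m4^{m(2r)^m}$.

Choose a suffix $v_B$ in each class $B$, and give the above edge the weight $F(u\,a\,v_{B'})-F(u\,v_B)$, where $u\in\mathcal U_C$. This does not depend on $u$, since $av_{B'}\approx_Cv_B$. Along the path of $(x,y)$ the weights telescope to $F(x,y)-F(v_{B_0})$, where $B_0$ is the class at level $0$. It remains to add $F(v_{B_0})$ to the weights of the edges leaving that vertex. \hfill$\square$

\subsubsection*{Proposition 2}

Let $p$ be a linear-chain CRF (\ref{crf}) with arbitrary positive potentials.
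\begin{enumerate}[label=(\roman*)]
\item If $p$ has type $(K,T,1)$, then $h(p^{(\theta)})\le kK^2(1+k^2)^{2T}$ for every real $\theta$.
\item If $h(p^{(\theta)})\le r$ for infinitely many real $\theta$, then $p$ has type $(K,T,1)$, where $K$ and $T$ depend only on $k$ and $r$.
\end{enumerate}

\subsubsection*{Proof}

(i) The numbers $G_e^{ij}$ occurring in factors are positive. Raising them to the power $\theta$ shows that $p^{(\theta)}$ has type $(K,T,1)$, and Proposition 1(i) applies.

(ii) Take the scanner of Lemma 5, exponentiate its weights, and merge all vertices of level $0$, as well as all vertices of level $N$. This gives a representation of $p$ of width $K_2$, with $A=e^F$. When any $A(x,y)$ is expanded as a sum over sequences of matrix indices, exactly one term is nonzero.

Apply the construction of Proposition 1(ii) to this representation, and let $(K',T,d)$ be the resulting type. By (\ref{wn}), the expansion of each $w_n(i,j)$ has exactly one nonzero term, and this property is preserved by Kronecker products. The matrices $G_e^{ij}$ are identities outside the windows. They vanish outside the first row on opening edges, and outside the first column on closing edges. Hence, for each $y$, each track and each pair $(i,j)$, the expansion of $(G^{ij}_{e_1(y)}\cdots G^{ij}_{e_N(y)})_{11}$ has exactly one nonzero term.

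Add to each vertex an index in $\{1,\dots,d\}$ for each track and each pair $(i,j)$, all indices being $1$ at levels $0$ and $N$. Keep a copy of an edge $e$ between two such vertices when all the corresponding entries of the matrices $G_e^{ij}$ are nonzero. By the uniqueness just shown, this is a scanner, of size at most $K'd^{k^2T}$. Keep the same marks, and replace each matrix by its selected entry. The factors are unchanged, and the tracks now have dimension $1$. \hfill$\square$

\medskip

Consider real features $f_1,\dots,f_J$, defined for all lengths $N$, and the CRFs $p_{N,\lambda}$ given by
\begin{align}
\log\varphi_n(i,j;y)=\sum_{l=1}^J\lambda_lf_l(i,j,y,n).
\label{features}
\end{align}
Proposition 2 implies that $\sup_Nh(p_{N,\lambda})<\infty$ for every $\lambda\in\mathbb R^J$ if and only if, for each $l$, the CRFs with potentials $e^{f_l}$ have a common type $(K,T,1)$. In other words, each feature must define the same CRF as a \emph{sum} of finite-state scores over windows of bounded overlap. For sufficiency, run the $J$ scanners in parallel. For necessity, let $\lambda$ range over the $l$-th coordinate axis; as this axis is uncountable, one bound $r$ serves for infinitely many of its points. The same argument shows that, for any sequence $(p_N)$ of CRFs with $k$ labels, the set of $\theta$ with $\sup_Nh(p_N^{(\theta)})<\infty$ is either countable or the whole real line.

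The countable case does occur, so matrices cannot be avoided in Proposition 1. Let $\Omega=\Lambda=\{0,1\}$ and $p_N(x|y)\propto(1+y_1+\dots+y_N)^{x_1}$. The sum is computed by $2\times2$ triangular matrices along the single window $\{1,\dots,N\}$. Thus $p_N^{(\theta)}$ has type $(1,\theta,2)$ for every positive integer $\theta$. Suppose now that $N$ is even and $p_N$ has type $(K,T,1)$. Associate with $y$ its vertex of level $N/2$, and the set of tracks having a window anchored at level $1$ which is still open at that vertex. If two words $uv$ and $u'v'$, cut at $N/2$, have the same data, then the odds $b$ of $x_1$ satisfy $b(uv)b(u'v')=b(uv')b(u'v)$. When $u,v$ each contain $m$ ones and $u',v'$ each contain $m'$ ones, this reads $(1+2m)(1+2m')=(1+m+m')^2$, which forces $m=m'$. Hence $K2^T>N/2$.

\subsection{Features used in natural language processing}

The freedom to use arbitrary features of the sentence is a standard argument for CRFs in natural language processing \cite{lafferty,sutton}. These features are often Boolean. If (\ref{features}) holds with $J$ Boolean features, then each $\log b_n^{ij}(y)$ has the form $\sum_l\lambda_lz_l$ with integers $|z_l|\le3$, so it takes at most $7^J$ values. In this situation long windows are unnecessary, and the scanner can be read from the potentials.

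At level $t$, call two suffixes $v,v'$ equivalent if $b_n(uv)=b_n(uv')$ for all $u\in\Lambda^t$ and all $n\le t$. Call two prefixes $u,u'$ equivalent if $b_n(uv)=b_n(u'v)$ for all $v\in\Lambda^{N-t}$ and all $n\ge t$. Let $\mu(p)$ be the largest number of classes of any of these relations.

\subsubsection*{Proposition 3}

If each function $b_n^{ij}$ takes at most $m\ge2$ values, then
\[
\frac{\log\mu(p)}{k\log m}\le h(p)\le k^3\mu(p)^4.
\]
In particular, CRFs with a fixed number of labels and of Boolean features are equivalent to HMCs with a bounded number of states if and only if $\mu$ is bounded.

\subsubsection*{Proof}

Take a representation of width $r=h(p)$. At levels $0$ and $N$ both relations have one class, so let $0<t<N$. For a suffix $v$, let $\bar\beta(v)$ be the family of the $k$ vectors $M_{t+1}(j,v_1)\beta(v_{2:N-t})$, $j\in\Omega$. It has at most $kr$ coordinates. For fixed $u$, $i$, $j$ and $n\le t$, the number $b_n^{ij}(uv)$ is a quotient of two linear forms in $\bar\beta(v)$, with positive denominator. Each of its at most $m$ values therefore defines a subspace, and these subspaces cover all the $\bar\beta(v)$. By Lemma 2, the intersection of all these unions has at most $m^{kr}$ components. Suffixes whose vectors lie in the same component are equivalent. The mirror argument applies to prefixes, so $\mu(p)\le m^{kr}$.

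For the upper bound, note that equivalence of prefixes is preserved by appending a letter, and equivalence of suffixes by prepending one. Take as vertices the pairs $(P,R)$ made of a prefix class and a suffix class, with an edge reading $a$ from $(P,R)$ to $(P',R')$ if $Pa\subset P'$ and $aR'\subset R$. This is a scanner of size at most $\mu(p)^2$, and its vertex of level $n$ determines $b_n(y)$. Using a vertex and the current label as matrix index, (\ref{brook}) gives a representation of width $k\mu(p)^2$. Lemma 1 completes the proof. \hfill$\square$

\medskip

Boolean features are now often replaced by the outputs of a recurrent network \cite{huang}. Lemma 3 shows that a single neuron is then enough to destroy the equivalence with a bounded HMC. Let $\Omega=\Lambda=\{0,1\}$, $o=0$, and
\[
p(x|y)\propto\exp\sum_{n=1}^Nx_ng_n,\qquad g_n=\tanh(y_n+g_{n+1}/2),\qquad g_{N+1}=0.
\]
Since $0\le g_{n+1}<1$, the number $g_n$ determines $y_n$ and $g_{n+1}$, and hence all of $y_{n:N}$. Let $L=\lfloor N/2\rfloor$, $t=L+1$ and $u\in\Lambda^t$. For each of the $L$ indices $n<t$, the function $v\mapsto b_n^{10}(uv)=e^{g_n}$ takes $2^{N-t}\ge L$ values. By Lemma 3(ii), either $h(p)\ge L$ or $3(h(p)-1)\ge L$. In both cases $h(p)>\lfloor N/2\rfloor/3$.

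\section{Conclusion and perspectives}

We extended the equivalence between basic CRFs and HMCs to the largest class of linear-chain CRFs for which it holds with a bounded number of states. This class consists of the products of boundedly many tracks of bounded dimension on a scanner of bounded size. The equivalence holds for all weights exactly when the tracks can be taken of dimension one, and for Boolean features it is governed by the explicit quantity $\mu(p)$.

For a fixed observation set, these results also settle the comparison of linear-chain CRFs with triplet Markov chains whose auxiliary variable takes a bounded number of values. Indeed, a Markov chain $(X_n,S_n,Y_n)$ in which $S_n$ takes $r$ values is an HMC with $kr|\Lambda|$ states, the state being the whole triple. Conversely, an HMC with $r$ states is such a triplet chain.

Several questions remain. Only the number of tracks was shown to have the optimal order, and the bounds on the size of the scanner, especially in Proposition 2, are probably far from the truth. We also assumed positive potentials and a finite observation set. Finally, our equivalence is exact, and it would be interesting to know which CRFs can be approximated uniformly by posterior distributions of small HMCs.

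\end{document}
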